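# A Sharp Resource Threshold for Interdicting Illegal Network Flow under Imperfect Inspection

Claude

*Autonomous unpublished manuscript*

## Abstract

In the network flow interdiction game, a defender randomizes $k$ resources over imperfect inspection stations and a smuggler responds with a capacitated flow. We determine how many resources an efficient defender needs to keep the surviving flow close to the optimum for $k$ resources. If no inspection probability exceeds $\tau<1$, the worst-case answer is $\alpha(\tau)k$, where $\alpha(\tau)=\frac1\tau\ln\frac1{1-\tau}$. Our results are: i) With $\lceil\alpha(\tau)k\rceil$ resources, one linear program and a sampling procedure come within a factor $1+\epsilon$ of that optimum, and do at least as well as it when all inspection probabilities are equal; ii) For fixed rational $\tau$ and fixed $\beta<\alpha(\tau)$, no efficient defender with $\lceil\beta k\rceil$ resources comes within a factor $2^{N^{1-\epsilon}}$ unless NP = RP, even on series-parallel networks with $N$ edges and binary-encoded capacities; iii) On general networks with unit capacities the same threshold holds, with a gap $N^\delta$ for some $\delta>0$; iv) Unconditionally, there are series-parallel instances on which every approximately optimal strategy has support $2^{\Omega(N)}$, so column generation needs exponentially many iterations.

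## 1 Introduction

Checkpoints against smuggling have two weaknesses. There are too few officers to staff all of them, and a staffed checkpoint stops only part of the contraband that reaches it. Smugglers also watch the checkpoints and route around a fixed deployment. Guo *et al.* [2016] combined these features in the Network Flow Interdiction Game (*NFIG*). The defender draws $k$ stations at random, and the attacker, who knows the distribution but not the draw, ships a flow within the edge capacities. They solve the game by *Column and Constraint Generation (CCG)* and show that its column subproblem is NP-hard. They leave open whether any method runs in polynomial time with a guarantee on the flow that gets through. Hardness of the subproblem does not answer this, since an equilibrium can be easier to find than a best response [Xu, 2016]. We therefore ask:

> *How many resources does a polynomial-time defender need in order to do as well as the optimal defender does with $k$?*

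**Our Contributions:** Suppose that all inspection probabilities are at most $\tau\in(0,1)$, and let

$$\alpha(\tau)=\frac1\tau\ln\frac1{1-\tau}=1+\frac\tau2+\frac{\tau^2}3+\cdots.$$

We show that the approximability of the surviving flow changes abruptly at $\alpha(\tau)k$ resources:

i) With $\lceil\alpha(\tau)k\rceil$ resources, a polynomial-time defender lets through at most $1+\epsilon$ times the optimum for $k$ resources. For equal inspection probabilities we can take $\epsilon=0$ (THEOREM 3).

ii) For fixed rational $\tau$ and any smaller constant in place of $\alpha(\tau)$, a factor of $2^{N^{1-\epsilon}}$ is unattainable unless NP = RP, where $N$ is the number of edges. This holds on series-parallel, hence planar, networks with capacities written in binary. On general networks with unit capacities, some factor $N^\delta$ is unattainable (THEOREM 8).

iii) On some series-parallel instances with binary-encoded capacities, every strategy within a factor $2^{\delta N}$ of the optimum has support larger than $2^{\delta N}$, for some $\delta>0$. This remains true with any constant factor more resources. Hence *CCG* needs exponentially many iterations, and the implicit representation in i) is necessary (THEOREM 10).

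The constant has a simple meaning. One certain inspection passes a fraction $1-\tau$ of the flow, and a Poisson number of inspections with mean $\beta$ passes $e^{-\beta\tau}$. These agree at $\beta=\alpha(\tau)$. The main work is to show that an efficient defender cannot beat the Poisson rate, even though the attacker has a single commodity and may use every path. Our construction uses the inspections themselves to keep many commodities apart, and then compounds a constant gap along a long chain of stages.

**Related Work:** Deterministic flow interdiction is strongly NP-hard [Wood, 1993] and at least as hard to approximate as densest $k$-subgraph, up to a polynomial loss [Chestnut and Zenklusen, 2017]. Burch *et al.* [2003] trade its objective against its budget, and Li *et al.* [2020] use extra resources in a different network defense problem. For *NFIG*, Guo *et al.* [2016] give a $1-1/e$ guarantee on the *intercepted* flow, without a polynomial bound on the running time. Such a guarantee says little about the surviving flow when most of the flow is intercepted. Network security games with path-choosing attackers are usually solved by double oracle methods [Jain *et al.*, 2011]. Lin *et al.* [2026] prove NP-hardness of exact optimization in a general-sum version with imperfect sensors.

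With *perfect* inspection of arcs in a directed network, *NFIG* is the path-based randomized interdiction problem of Bertsimas *et al.* [2016]. They approximate its value within $O(k)$ and show that randomization gains at most a factor $k+1$. Our results show that both factors become exponential, or nearly so, for each fixed rational $\tau<1$. The perfect-inspection problem is strongly NP-hard [Disser and Matuschke, 2020], and NP-hard already for $k=2$ [Matuschke, 2025]. The latter proof also simulates several commodities by one, using a different device. Matuschke asks about approximability and support size under perfect inspection, and we do not settle those questions. Dahan *et al.* [2022] efficiently solve a perfect-inspection game on acyclic networks in which interdiction has a cost rather than a budget.

Several of our tools come from covering problems. Barman *et al.* [2021], extending Dudycz *et al.* [2020], show that comparing Poisson with deterministic coverage gives tight ratios for maximizing concave coverage of an explicit set system. Our algorithm follows their plan of rounding a piecewise linear relaxation. Our PROPOSITION 4 is a variant of the reduction of Feige [1998] and of its form for a range of budgets [Feige *et al.*, 2004]. These works give constant gaps for explicitly listed elements and do not concern flows. The sampling procedure is due to Deville and Tillé [1998] and Srinivasan [2001]. Klein and Young [2015] earlier derived iteration lower bounds from support size.

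**Motivating Domain:** In the border patrol experiments of Guo *et al.* [2016], inspection probabilities lie in $[0.4,0.6]$, and $\alpha(0.6)\approx1.527$. On any network with such probabilities, our strategy with 31 resources is within $1+\epsilon$ of the best strategy with 20. THEOREM 3 also applies without extra resources. If the optimum passes 1% of the maximum flow, then our strategy with the same budget passes at most about 4.9%.

## 2 Preliminaries

We use the model of Guo *et al.* [2016]. The network $G=(V,E)$ is directed or undirected and may have parallel edges. It has $N=|E|$ edges, rational capacities $c_e$, a source $s$ and a sink $t$, and every node is reachable from $s$. Let $\mathcal P$ be the set of simple $s$-$t$ paths and $F$ the maximum flow value. Each *station* $i\in I\subseteq V\cup E$ has a rational inspection probability $\tau_i\le\tau<1$. The budget is an integer $k$ with $1\le k\le|I|$. Throughout, $\rho=1-\tau$.

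**Strategies:** A pure defender strategy with $k$ resources is a set $S\subseteq I$ of at most $k$ operated stations. Requiring exactly $k$ gives the same game, since an additional station never hurts. A mixed strategy $\mathbf x$ is a distribution over pure strategies. The attacker chooses a flow $\mathbf f\ge\mathbf 0$ on $\mathcal P$ with $\sum_{p\ni e}f_p\le c_e$ for all $e\in E$.

**Utility:** The fraction of flow that survives on path $p$ is $\Phi(S,p)=\prod_{i\in S\cap p}(1-\tau_i)$. The attacker receives $U_a(S,\mathbf f)=\sum_pf_p\Phi(S,p)$, and the game is zero-sum.

**Equilibrium:** The *leakage* of $\mathbf x$ is $L(\mathbf x)=\max_{\mathbf f}\mathbb E_{S\sim\mathbf x}U_a(S,\mathbf f)$. Let $\mathrm{OPT}(k)$ be the least leakage with $k$ resources. The strategies attaining it are the defender's equilibrium strategies. Writing $u(p)=\sum_{e\in p}u_e$, linear programming duality gives

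$$L(\mathbf x)=\min\Big\{\sum\nolimits_ec_eu_e:\ \mathbf u\ge\mathbf 0,\ \ u(p)\ge\mathbb E_{S\sim\mathbf x}\Phi(S,p)\ \ \forall p\in\mathcal P\Big\}.\tag{1}$$

All proofs are in Appendix A.

## 3 Solution Approach

We first bound $\mathrm{OPT}(k)$ from below by a linear program over marginal probabilities. We then scale up the marginals and sample from them.

### 3.1 LP Formulation

Let $\epsilon\in(0,1]$ be rational. Put $b=1-\epsilon/(2k)$, and let $w_i$ be the least nonnegative integer with $b^{w_i}\le1-\tau_i$. If all $\tau_i$ equal $\tau$, put $b=\rho$ and $w_i=1$ instead. Let $\Lambda=\sum_iw_i$. For $j=0,\dots,\Lambda$, let

$$\psi_j(z)=b^j\big(1-(1-b)(z-j)\big)$$

be the line through $(j,b^j)$ and $(j+1,b^{j+1})$. By convexity, $\psi_j(z)\le b^z$ for every integer $z$, and $\psi_j(z)\ge b^z$ for $z\in[j,j+1]$. Let $Z$ be the value of

$$\min_{\mathbf q,\mathbf u}\quad\sum\nolimits_{e\in E}c_eu_e\tag{2a}$$

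$$\text{s.t.}\quad\sum\nolimits_{i\in I}q_i\le k\tag{2b}$$

$$u(p)\ge\psi_j\Big(\sum\nolimits_{i\in I\cap p}w_iq_i\Big)\qquad\forall p\in\mathcal P,\ 0\le j\le\Lambda\tag{2c}$$

$$\mathbf q\in[0,1]^I,\quad\mathbf u\ge\mathbf 0.\tag{2d}$$

**Proposition 1.** *We have $Z\le\mathrm{OPT}(k)$. Program (2) has an equivalent formulation of size polynomial in the input size and $1/\epsilon$.*

### 3.2 Scaling and Sampling

Algorithm 1 receives the number $K\ge1$ of resources actually available. Lines 1–2 run once. Lines 3–6 run, starting from the same vector $\mathbf y$, whenever a new allocation is needed. They take expected polynomial time with fair coins.

**Algorithm 1: Scale and Sample**

1. Compute an optimal solution $(\mathbf q,\mathbf u)$ of (2).
2. Set $y_i\leftarrow\min\{1,Kq_i/k\}$ for all $i\in I$.
3. While two coordinates $y_i,y_{i'}$ are fractional, repeat line 4.
4. Let $d^+=\min\{1-y_i,y_{i'}\}$ and $d^-=\min\{y_i,1-y_{i'}\}$. Add $(d^+,-d^+)$ to $(y_i,y_{i'})$ with probability $d^-/(d^++d^-)$, and add $(-d^-,d^-)$ otherwise.
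5. If a fractional $y_i$ remains, set it to 1 with probability $y_i$ and to 0 otherwise.
6. Return $S=\{i:y_i=1\}$.

**Proposition 2.** *Started from any $\mathbf y\in[0,1]^I$ with $\sum_iy_i\le K$ for an integer $K$, lines 3–6 return at most $K$ stations, and $\mathbb E\,\Phi(S,p)\le\prod_{i\in I\cap p}(1-\tau_iy_i)$ for every path $p$.*

**Theorem 3.** *Suppose $\tau_i\le\tau<1$ for all $i$. Let $\mathbf x$ be the output distribution of Algorithm 1, and let $\theta=\min\{1,K/(\alpha(\tau)k)\}$. Then $\mathbf x$ uses at most $K$ resources and*

$$L(\mathbf x)\le(1+\epsilon)F^{1-\theta}Z^\theta.$$

*In particular, $K\ge\alpha(\tau)k$ implies $L(\mathbf x)\le(1+\epsilon)\mathrm{OPT}(k)$. If all $\tau_i$ equal $\tau$, both bounds hold with $\epsilon=0$.*

## 4 Hardness Below the Threshold

This section shows that $\alpha(\tau)$ cannot be lowered. From now on $\tau\in(0,1)$ is a fixed rational, and every station has inspection probability $\tau$.

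### 4.1 A Covering Problem

Let $\mathcal Q$ be an indexed family of nonempty subsets of a finite set $\Omega$. For $\mathbf y\in[0,1]^{\mathcal Q}$, write

$$|\mathbf y|=\sum_{Q}y_Q,\qquad g_\omega(\mathbf y)=\prod_{Q\ni\omega}(1-\tau y_Q),\qquad g(\mathbf y)=\frac1{|\Omega|}\sum_{\omega\in\Omega}g_\omega(\mathbf y).$$

**Proposition 4.** *For every $\eta\in(0,1)$ there is a constant $\Delta$ with the following property. Given an integer $\kappa\ge1$ and a system $(\Omega,\mathcal Q)$ in which each set has at most $\Delta$ elements and each element lies in at most $\Delta$ sets, it is NP-hard to distinguish:*

- *YES: some $\kappa$ sets cover $\Omega$.*
- *NO: $g(\mathbf y)\ge\exp(-\tau|\mathbf y|/\kappa)-\eta$ for all $\mathbf y\in[0,1]^{\mathcal Q}$.*

### 4.2 Network Construction

We would like each element to be a path through the sets containing it. The difficulty is that the attacker can switch from one such path to another and so avoid the cover. We color the paths in order to penalize switching.

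A *layout* of $(\Omega,\mathcal Q)$ with $h$ colors and depth $D$ consists of a surjection $\chi:\Omega\to\{0,\dots,h-1\}$ and an undirected graph $H$ with terminals $s,t$. The edges of $H$ are one *gate* for each set and a number of *links*, each with a color in $\{0,\dots,h-1\}$. We require:

- **(L1)** Every $s$-$t$ path contains at least $D$ links.
- **(L2)** Each $\omega\in\Omega$ has a *route*. This is an $s$-$t$ path with exactly $D$ links, all of color $\chi(\omega)$, whose gates are exactly those of the sets containing $\omega$.
- **(L3)** Every $s$-$t$ path whose links all have the same color is a route.
- **(L4)** $H$ has an acyclic orientation in which all routes are directed paths.

**Proposition 5.** *Every set system has a series-parallel layout with $h=|\Omega|$ and $D=|\mathcal Q|$. A system obeying the bounds of* PROPOSITION 4 *also has a layout with $h\le\Delta^2$ and $D\le\Delta^2+1$. Both can be built in polynomial time.*

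Fix a layout and positive integers $r$ and $T$, and put $C_j=\lceil\rho^{-jDr}\rceil$ for each color $j$. A *stage* is obtained from $H$ as follows:

i) Replace each link of color $j$ by a path with $j$ internal nodes, all of them stations. Its edges have capacity $C_j$.

ii) Replace each gate by $T$ parallel two-edge paths, called *lanes*, each with a station at its middle node. Their edges have capacity $\sum_jC_j$.

iii) For each color $j$, add a *bypass* of color $j$. This is a new path between the terminals with $jD+1$ internal nodes, all of them stations. Its edges have capacity $C_j$.

The network $G$ consists of $r$ stages joined in series. It is series-parallel whenever $H$ is. Stations on links and bypasses are called *fixed*. Let one stage have $n_0$ fixed stations, $n_1$ links and bypasses in total, and $N_1$ edges. None of these numbers depends on $r$, and $n_0,n_1$ do not depend on $T$. The following two propositions hold both for $G$ and for its acyclic orientation given by (L4).

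A higher color meets more fixed stations and is given correspondingly more capacity. A path that mixes colors is limited by the capacity of its lowest color, yet pays for the extra stations of the higher ones. This gives the defender's guarantee.

**Proposition 6.** *Let $\kappa$ be a positive integer, and suppose some $\mathbf y\in[0,1]^{\mathcal Q}$ has $|\mathbf y|\le\kappa$ and $g_\omega(\mathbf y)\le\rho$ for all $\omega$. Then, for $k=r(n_0+\kappa T)$,*

$$\mathrm{OPT}(k)\le\nu:=2rn_1\rho^r.$$

For large $T$, the fixed stations are a negligible part of this budget. The bypasses serve the attacker. By using them most of the time, he prevents the defender from gaining by saturating a few stages, and he collects a small but steady advantage over the remaining ones.

**Proposition 7.** *Let $\beta'>0$ and a rational $\eta>0$ satisfy $e^{-\tau\beta'}\ge\rho+2\eta$, and suppose the NO condition of* PROPOSITION 4 *holds. Then there is a feasible flow $\mathbf f^\circ$ such that every $S$ with $|S|\le\beta'r\kappa T$ satisfies*

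$$U_a(S,\mathbf f^\circ)\ge W:=\rho^r(1+\eta^2/4)^r.$$

*The flow depends only on the construction and on $\eta$, and $U_a(S,\mathbf f^\circ)$ can be computed in polynomial time.*

### 4.3 Inapproximability

**Theorem 8.** *Fix a rational $\tau\in(0,1)$, a constant $\beta$ with $1\le\beta<\alpha(\tau)$, and $\epsilon\in(0,1)$. Consider instances, undirected or directed acyclic, with all inspection probabilities equal to $\tau$, in either of two settings:*

- *(a) The network is series-parallel with integer capacities written in binary, and $\Gamma=2^{N^{1-\epsilon}}$.*
- *(b) All capacities are 1, and $\Gamma=N^\delta$ for a suitable $\delta>0$ depending only on $\tau$ and $\beta$.*

*In both settings:*

*i) Given an instance and a rational $\nu>0$, it is NP-hard to distinguish $\mathrm{OPT}(k)\le\nu$ from $\mathrm{OPT}(\lceil\beta k\rceil)\ge\Gamma\nu$.*

*ii) Unless NP = RP, no randomized algorithm with polynomial expected running time outputs, on every instance, a set of at most $\lceil\beta k\rceil$ stations whose distribution $\mathbf x$ satisfies $L(\mathbf x)\le\Gamma\cdot\mathrm{OPT}(k)$.*

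For $\beta\ge\alpha(\tau)$ the problem in i) is easy, because $\mathrm{OPT}(\lceil\beta k\rceil)\le Z\le\mathrm{OPT}(k)$ by PROPOSITION 1 and THEOREM 3. Taking $\beta=1$ shows that the value of *NFIG* itself is NP-hard to approximate within any factor below $\Gamma$.

The two gaps have the right form. Since $\mathrm{OPT}(k)\ge\rho^kF$, every strategy is a $2^{O(N)}$-approximation. For unit capacities, the classical rounding of distance levels (see [Dean *et al.*, 2011]) gives a polynomial factor.

**Proposition 9.** *If all capacities are 1 and all inspection probabilities equal $\tau$, a pure strategy with $k$ resources and leakage at most $(N/\rho)\,\mathrm{OPT}(k)$ can be found in polynomial time.*

## 5 Column Generation and Support Size

Algorithm 1 describes its strategy by a sampler, whereas *CCG* lists pure strategies explicitly. The same construction shows that explicit lists are too weak, with no complexity assumption.

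**Theorem 10.** *Fix a rational $\tau\in(0,1)$ and any constant $\beta\ge1$. There are $\delta>0$ and an infinite family of series-parallel instances, with all inspection probabilities equal to $\tau$ and integer capacities of $O(N)$ bits, with the following property. Every mixed strategy $\mathbf x$ with $\lceil\beta k\rceil$ resources and support size at most $2^{\delta N}$ has*

$$L(\mathbf x)\ge2^{\delta N}\,\mathrm{OPT}(k).$$

*CCG* and the double oracle method add one defender strategy per iteration. Started from polynomially many strategies, they need $2^{\Omega(N)}$ iterations on these instances to reach even a polynomial approximation, however their subproblems are solved. The case of support size one shows that randomization can reduce the leakage by a factor $2^{\Omega(N)}$, and hence $2^{\Omega(k)}$.

## 6 Conclusion

For inspection probabilities bounded by a fixed rational $\tau<1$, we have located the resource factor at which the surviving flow in *NFIG* becomes efficiently approximable, assuming NP ≠ RP. At $\alpha(\tau)$ a linear program and a sampler suffice. Below it, series-parallel networks admit essentially no guarantee. Our lower bounds concern ratios of surviving flow, and in the hard instances this flow is a very small part of the maximum flow. They therefore do not rule out good approximations of the intercepted flow. The best exponent for unit capacities also remains open.

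## A Proofs of Propositions and Theorems

### A.1 Proof of Proposition 1

Let $\mathbf x$ be optimal with $k$ resources, let $\mathbf u$ attain the minimum in (1), and put $q_i=\Pr[i\in S]$. Then (2b) and (2d) hold. For a path $p$, the variable $X=\sum_{i\in S\cap p}w_i$ is an integer, and $\Phi(S,p)\ge b^X$. Since $\psi_j$ is affine,

$$u(p)\ge\mathbb E\,b^X\ge\mathbb E\,\psi_j(X)=\psi_j\Big(\sum\nolimits_{i\in I\cap p}w_iq_i\Big).$$

Thus $(\mathbf q,\mathbf u)$ is feasible, and $Z\le\mathrm{OPT}(k)$.

For the size, we have $w_i\le1+\frac{2k}\epsilon\ln\frac1{1-\tau_i}$, and the logarithm is at most the encoding length of $\tau_i$. Hence $\Lambda$ and the encoding lengths of all coefficients are polynomial.

Fix $j$. Give each edge $e$ length $u_e$ and each node length 0, and add $(1-b)b^jw_iq_i$ to the length of the location of each station $i$. Then (2c) says that every $s$-$t$ path has length at least $b^j(1+(1-b)j)$. Lengths are nonnegative, so this holds exactly when there are numbers $d_v$ with

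$$d_s\le\mathrm{len}(s),\qquad d_{v'}\le d_v+\mathrm{len}(e)+\mathrm{len}(v'),\qquad d_t\ge b^j(1+(1-b)j),$$

where the middle inequality is imposed for every edge $e$ that can be traversed from $v$ to $v'$. Indeed, the distances from $s$ are such numbers, and the converse follows by summing along a path. These constraints are linear in $(\mathbf q,\mathbf u,\mathbf d)$. ∎

### A.2 Proof of Proposition 2

Each execution of line 4 preserves $\sum_iy_i$ and makes at least one more coordinate integral. So the loop ends, and $|S|\le\lceil\sum_iy_i\rceil\le K$.

Let $\Psi(\mathbf y)=\prod_{i\in I\cap p}(1-\tau_iy_i)$. Along the line $(y_i+z,\,y_{i'}-z)$, this is a polynomial in $z$ of degree at most two, and the coefficient of $z^2$ is nonpositive. The move in line 4 has mean zero, so by concavity it does not increase $\mathbb E\Psi$. Line 5 preserves $\mathbb E\Psi$, because $\Psi$ is affine in each coordinate. At the end, $\Psi(\mathbf y)=\Phi(S,p)$. ∎

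### A.3 Proof of Theorem 3

After line 2 we have $\sum_iy_i\le K$, so PROPOSITION 2 applies. We claim that

$$1-\tau_iy_i\le(1-\tau_i)^{\theta q_i}.\tag{3}$$

This is clear if $\tau_i=0$. It is also clear if $y_i=1$, since $\theta q_i\le1$. Otherwise $y_i=Kq_i/k\ge\theta\alpha(\tau_i)q_i$, because $\alpha$ is increasing. Then $1-\tau_iy_i\le\exp(-\theta q_i\tau_i\alpha(\tau_i))$, which is (3).

Fix $p$ and let $z=\sum_{i\in I\cap p}w_iq_i\in[0,\Lambda]$. By (2c), $b^z\le\psi_{\lfloor z\rfloor}(z)\le u(p)$. The choice of $w_i$ gives $1-\tau_i\le b^{w_i-1}$, and $b^k\ge1-\epsilon/2\ge1/(1+\epsilon)$. Therefore

$$\prod_{i\in I\cap p}(1-\tau_i)^{q_i}\le b^{z-k}\le(1+\epsilon)u(p).$$

When all $\tau_i$ equal $\tau$, the left side is exactly $b^z$, and the factor $1+\epsilon$ is not needed. With (3) and PROPOSITION 2, we obtain $\mathbb E\Phi(S,p)\le(1+\epsilon)u(p)^\theta$.

Every feasible flow has $\sum_pf_p\le F$ and $\sum_pf_pu(p)\le\sum_ec_eu_e=Z$. By Hölder's inequality, $\sum_pf_pu(p)^\theta\le F^{1-\theta}Z^\theta$. This proves the first bound, and the second follows from PROPOSITION 1. ∎

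### A.4 Proof of Proposition 4

We use the hardness of Label Cover [Arora *et al.*, 1998; Raz, 1998] in its regular form (see [Feige, 1998]). For every $\sigma>0$ there is a constant $d$ for which the following problem is NP-hard. The input is a bipartite graph with sides $A$ and $B$, regular on each side with degrees between 1 and $d$, label sets $\Sigma_A,\Sigma_B$ of size at most $d$, and a map $\pi_{ab}:\Sigma_A\to\Sigma_B$ for each edge. An edge $ab$ is satisfied if $\pi_{ab}$ sends the label of $a$ to the label of $b$. One must distinguish whether some labeling satisfies all edges or every labeling satisfies at most a fraction $\sigma$.

Put $X_0=\frac1\tau\ln\frac1\eta$, $M=2X_0/\eta$ and $\sigma=\eta/(2M)$. Write $\partial b$ for the set of neighbors of $b$. The elements are the pairs $(b,\varphi)$ with $b\in B$ and $\varphi:\Sigma_B\to\partial b$. For $a\in A$ and $\lambda\in\Sigma_A$, let

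$$Q_{a,\lambda}=\{(b,\varphi):\ a\in\partial b,\ \varphi(\pi_{ab}(\lambda))=a\}.$$

Take $\kappa=|A|$. The sets are nonempty, and $\Delta=d^{d+1}$ bounds both the set sizes and the number of sets containing an element.

**Completeness.** Given a labeling that satisfies all edges, choose for each $a$ the set of its label. If $b$ has label $\mu$, then $(b,\varphi)$ lies in the set chosen for $a=\varphi(\mu)$.

**Soundness.** Suppose that no labeling satisfies more than a fraction $\sigma$. Fix $\mathbf y$, and put $Y_a=\sum_\lambda y_{a,\lambda}$ and $X=|\mathbf y|/\kappa=\mathbb E_aY_a$. If $X\ge X_0$, the NO inequality is trivial, so assume $X<X_0$. Define

$$z_{ab\mu}=1-\prod_{\lambda:\,\pi_{ab}(\lambda)=\mu}(1-\tau y_{a,\lambda}),\qquad z_{b\mu}=\mathbb E_{a\in\partial b}\,z_{ab\mu}.$$

Then $g_{(b,\varphi)}(\mathbf y)=\prod_\mu(1-z_{\varphi(\mu)b\mu})$. For uniform $\varphi$, the values $\varphi(\mu)$ are independent and uniform. Every $b$ has the same number of elements, so

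$$g(\mathbf y)=\mathbb E_b\prod\nolimits_\mu(1-z_{b\mu}).$$

Let $Z_b=\sum_\mu z_{b\mu}$ and $m_b=\max_\mu z_{b\mu}$. The union bound and regularity give $\mathbb E_bZ_b\le\tau X$.

To bound $m_b$, label each $b$ with a maximizer $\mu_b$. Label each $a$ with $\lambda$ with probability $y_{a,\lambda}/Y_a$, arbitrarily if $Y_a=0$. Let $s_{ab}$ be the probability that edge $ab$ is satisfied, so the average of $s_{ab}$ over the edges is at most $\sigma$. We have $z_{ab\mu_b}\le\min\{1,Y_as_{ab}\}$. By Markov's inequality,

$$\mathbb E_bm_b\le\Pr\nolimits_a[Y_a>M]+M\sigma\le X_0/M+M\sigma=\eta.$$

Finally, $(1-z)e^z\ge1-z^2$ on $[0,1]$, so

$$\prod\nolimits_\mu(1-z_{b\mu})\ge e^{-Z_b}\Big(1-\sum\nolimits_\mu z_{b\mu}^2\Big)\ge e^{-Z_b}(1-m_bZ_b)\ge e^{-Z_b}-m_b.$$

Averaging over $b$ and applying Jensen's inequality gives $g(\mathbf y)\ge e^{-\tau X}-\eta$. ∎

### A.5 Proof of Proposition 5

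**Series-parallel layout.** Give every element its own color, and list the sets as $Q_1,\dots,Q_D$. Take nodes $s=v_0,v_1,\dots,v_D=t$ and $v'_1,\dots,v'_D$. The gate of $Q_\ell$ joins $v'_\ell$ to $v_\ell$. For each $\omega$ and $\ell$, a link of color $\chi(\omega)$ joins $v_{\ell-1}$ to $v'_\ell$ if $\omega\in Q_\ell$, and to $v_\ell$ otherwise.

This graph is series-parallel. An $s$-$t$ path visits $v_0,\dots,v_D$ in order and uses exactly one link between consecutive ones. Its links determine it, so (L1)–(L3) hold. Orienting all edges toward $t$ gives (L4).

**Bounded layout.** An element shares a set with at most $\Delta(\Delta-1)$ other elements. Greedy coloring therefore uses at most $\Delta^2$ colors and gives distinct colors within every set. In the same way, split $\mathcal Q$ into $D-1\le\Delta^2$ layers, each consisting of disjoint sets.

Give every gate its own entry node and exit node. The *stop* of $\omega$ in a layer is the gate of the set in that layer containing $\omega$. If there is no such set, the stop is a new node, serving as both entry and exit. Use links of color $\chi(\omega)$ to join $s$ to the first entry, each exit to the next entry, and the last exit to $t$. This defines the route of $\omega$ and gives (L2) and (L4).

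Place $s$ in layer 0 and $t$ in layer $D$. A link changes the layer by one and a gate preserves it, which gives (L1). The routes of one color are internally node-disjoint, and they touch no gates other than their own. Hence they are the only $s$-$t$ paths formed by gates and links of that color, which gives (L3). ∎

### A.6 Proof of Proposition 6

It suffices to treat the undirected network, which has more paths. Assign probability 1 to every fixed station, and probability $y_Q$ to every lane station of a gate of $Q$. These probabilities sum to at most $k$. By PROPOSITION 2 there is a strategy with $k$ resources for which $\mathbb E\Phi(S,p)$ is at most the product of one factor $\rho$ for each fixed station on $p$ and one factor $1-\tau y_Q$ for each lane of a gate of $Q$ on $p$.

Fix a path $p$, and let $j$ be the lowest color among its links and bypasses. The path crosses each stage exactly once, either on a bypass or along an $s$-$t$ path of $H$. We claim that each stage contributes a factor of at most $\rho^{jD+1}$. There are three cases.

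i) The path takes a bypass. Its color is at least $j$, so it has at least $jD+1$ fixed stations.

ii) The path uses a link of color greater than $j$. By (L1) it uses at least $D$ links, all of color at least $j$. So it again meets at least $jD+1$ fixed stations.

iii) The path uses only links of color $j$. By (L3) it follows the route of some $\omega$, and the factor is $\rho^{jD}g_\omega(\mathbf y)\le\rho^{jD+1}$.

Hence $\mathbb E\Phi(S,p)\le\rho^{jDr+r}$. Charge $p$ to one of its links or bypasses of color $j$. In any feasible flow, the paths charged to a given link or bypass of color $j$ carry at most $C_j\le2\rho^{-jDr}$ units. They therefore contribute at most $2\rho^r$ to the attacker's expected utility. There are $rn_1$ links and bypasses in all. ∎

### A.7 Proof of Proposition 7

The hypothesis implies $\eta<1/2$. Put $\gamma=\eta\rho/2$. For each color $j$, the flow $\mathbf f^\circ$ sends $C_j$ units according to the distribution of the following random path. Independently in each stage, the path takes the bypass of color $j$ with probability $1-\gamma$. Otherwise it takes the route of a uniformly random element of color $j$, using an independent uniformly random lane at each gate.

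Links and bypasses of color $j$ carry only this flow, and a lane carries at most the total $\sum_jC_j$. So $\mathbf f^\circ$ is feasible, also in the oriented network. By independence, $U_a(S,\mathbf f^\circ)$ is a sum over colors of products over stages of explicit averages, and can be computed in polynomial time.

Fix $S$ with $|S|\le\beta'r\kappa T$. Let $y^\ell_Q$ be the fraction of lanes of the gate of $Q$ in stage $\ell$ that are operated. Then $\sum_\ell|\mathbf y^\ell|\le\beta'r\kappa$. The NO condition and Jensen's inequality give

$$\frac1r\sum_{\ell=1}^rg(\mathbf y^\ell)\ge e^{-\tau\beta'}-\eta\ge\rho+\eta.\tag{4}$$

Let $G_{j\ell}\in[0,1]$ be the average of $g_\omega(\mathbf y^\ell)$ over the elements of color $j$. Even if all fixed stations are operated, the expected fraction of color-$j$ flow that survives stage $\ell$ is at least

$$\rho^{jD}\big((1-\gamma)\rho+\gamma G_{j\ell}\big)=\rho^{jD+1}(1+z_{j\ell}),\qquad\text{where }z_{j\ell}=\tfrac\eta2(G_{j\ell}-\rho).$$

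Let $\mu_j$ be the fraction of elements that have color $j$. We use $C_j\rho^{jDr}\ge1\ge\mu_j$, and then the weighted inequality of arithmetic and geometric means:

$$U_a(S,\mathbf f^\circ)\ge\rho^r\sum_j\mu_j\prod_\ell(1+z_{j\ell})\ge\rho^r\exp\Big(\sum_{\ell}\sum_j\mu_j\ln(1+z_{j\ell})\Big).$$

Since $|z_{j\ell}|\le\eta/2\le1/2$, we have $\ln(1+z_{j\ell})\ge z_{j\ell}-z_{j\ell}^2\ge z_{j\ell}-\eta^2/4$. Also $\sum_j\mu_jG_{j\ell}=g(\mathbf y^\ell)$. By (4), the exponent is at least $r\eta^2/2-r\eta^2/4=r\eta^2/4$. Thus $U_a(S,\mathbf f^\circ)\ge\rho^re^{r\eta^2/4}\ge W$. ∎

### A.8 Proof of Theorem 8

Choose $\beta'$ with $\beta<\beta'<\alpha(\tau)$. Then $e^{-\tau\beta'}>\rho$, so there is a rational $\eta>0$ with $e^{-\tau\beta'}\ge\rho+2\eta$. Take an instance of PROPOSITION 4 for this $\eta$, and one of its layouts.

Let $T=n_0\lceil(\beta+1)/(\beta'-\beta)\rceil$ and $k=r(n_0+\kappa T)$. Then $N_1$ is polynomial in the size of the set system. We may assume that $N_1$ is large, since instances of bounded size can be decided directly. As $n_0\ge1$ and $\kappa\ge1$,

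$$\lceil\beta k\rceil\le\beta r\kappa T+r(\beta+1)n_0\le\beta'r\kappa T.$$

In the YES case, PROPOSITION 6 applies to the indicator vector of the cover and gives $\mathrm{OPT}(k)\le\nu$. In the NO case, PROPOSITION 7 gives $U_a(S,\mathbf f^\circ)\ge W$ whenever $|S|\le\lceil\beta k\rceil$, and so $\mathrm{OPT}(\lceil\beta k\rceil)\ge W$. The gap is

$$\frac W\nu=\frac{(1+\eta^2/4)^r}{2rn_1},\qquad\text{with }n_1\le N_1.$$

We now choose $r$ so that $W/\nu\ge2\Gamma$.

**Setting (a).** Use the series-parallel layout and $r=N_1^{\lceil2/\epsilon\rceil}$. Then $N=rN_1$ and $N^{1-\epsilon}\le r^{1-\epsilon}N_1\le r^{1-\epsilon/2}$, whereas $\log_2(W/\nu)=\Omega(r)$. So $W/\nu\ge2\Gamma$. Capacities have $O(hDr)$ bits, so the reduction takes polynomial time.

**Setting (b).** Use the bounded layout, for which $h$ and $D$ are bounded by constants. Let $r=O(\log N_1)$ be the least integer with $(1+\eta^2/4)^r\ge N_1^4$. Then $W/\nu\ge2N_1$, and every capacity is at most $2h\rho^{-hDr}=N_1^{O(1)}$.

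Replace each edge $e$ by $c_e$ parallel edges of capacity 1. All stations are on nodes, so this changes no leakage, and $\mathbf f^\circ$ can be split evenly over the copies. The new network has $N\le N_1^{1/\delta}$ edges for a constant $\delta>0$. Hence $W/\nu\ge2N^\delta$.

This proves i). For ii), suppose such an algorithm exists. Run it on the constructed instance, and accept if its output $S$ satisfies $U_a(S,\mathbf f^\circ)<W$. In the NO case this never happens. In the YES case,

$$\mathbb E\,U_a(S,\mathbf f^\circ)\le L(\mathbf x)\le\Gamma\nu\le W/2,$$

so it happens with probability at least $1/2$. Stopping and rejecting after four times the expected running time bound leaves acceptance probability at least $1/4$. Thus an NP-hard problem lies in RP. ∎

### A.9 Proof of Proposition 9

By subdividing edges, we may assume that all stations are on nodes. The maximum flow is still at most the original $N$. Choose $\mathbf q\in[0,1]^I$ with $\sum_iq_i\le k$ to maximize $R=\min_p\sum_{i\in I\cap p}q_i$. This is a linear program with shortest path constraints, as in A.1.

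Under any strategy with $k$ resources, some path contains at most $R$ operated stations in expectation. Sending one unit along it and using Jensen's inequality gives $\mathrm{OPT}(k)\ge\rho^R$.

Let $d_i$ be the $\mathbf q$-distance from $s$ to station $i$, not counting $q_i$. For $\xi\in[0,1)$, let $S_\xi$ consist of the stations whose interval $[d_i,d_i+q_i)$ meets $\xi+\mathbb Z$. For uniform $\xi$ we have $\mathbb E|S_\xi|=\sum_iq_i\le k$. There are $O(|I|)$ distinct sets $S_\xi$, so one of size at most $k$ can be found.

Along any $s$-$t$ path, the first interval starts at 0, each later one starts no later than its predecessor ends, and the last ends at $R$ or beyond. The intervals therefore cover $[0,R)$, which contains at least $\lfloor R\rfloor$ points of $\xi+\mathbb Z$. Each interval contains at most one such point. So every path meets at least $\lfloor R\rfloor$ stations of $S_\xi$, and the leakage is at most $N\rho^{R-1}$. ∎

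### A.10 Proof of Theorem 10

Put $\kappa=\lceil2\alpha(\tau)\rceil$ and $m=8\lceil\beta\rceil\kappa$. Let $\Omega$ consist of all subsets of $\{1,\dots,m\}$ of size $m/2$, and let $Q_a=\{\omega:a\in\omega\}$ for $a=1,\dots,m$. Use the series-parallel layout with $T=n_0$ and $k=r(n_0+\kappa T)\le2r\kappa T$. Only $r$ varies over the family, so $h,D,n_1,N_1$ are constants, $N=rN_1$, and capacities have $O(N)$ bits.

The constant vector $y_Q=\kappa/m$ has $|\mathbf y|=\kappa$ and

$$g_\omega(\mathbf y)=(1-\tau\kappa/m)^{m/2}\le e^{-\tau\kappa/2}\le\rho.$$

By PROPOSITION 6, $\mathrm{OPT}(k)\le2rn_1\rho^r$.

Now fix $S$ with $|S|\le\lceil\beta k\rceil\le rTm/4$. Call a gate in a stage *closed* if all its $T$ lanes are operated. At most $rm/4$ gates are closed, so at least $r/2$ stages have at most $m/2$ closed gates. In each such stage, the route of some element avoids all closed gates. There are $h$ elements, so a single element $\omega$ has this property in at least $r/(2h)$ stages.

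Let $j=\chi(\omega)$. In those stages, follow the route of $\omega$ through unoperated lanes. In the others, take the bypass of color $j$. The resulting path meets at most $jDr+r-r/(2h)$ operated stations. Sending $C_j$ units along it is feasible and earns at least $\rho^{\,r-r/(2h)}$ against $S$.

A strategy $\mathbf x$ with support size at most $2^{\delta N}$ plays some $S$ with probability at least $2^{-\delta N}$. Using the flow just built for that $S$, we get

$$\frac{L(\mathbf x)}{\mathrm{OPT}(k)}\ge\frac{2^{-\delta N}\rho^{-r/(2h)}}{2rn_1}.$$

Take $\delta=\log_2(1/\rho)/(6hN_1)$, so that $\rho^{-r/(2h)}=2^{3\delta N}$. For all large $r$ we have $2rn_1\le2^{\delta N}$, and the ratio is at least $2^{\delta N}$. ∎
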